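# How Much Can a Plateau Hide? Optimal Bounds on OOD Gains from Scaling Training-Time Reasoning Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model with more reasoning steps can lower its out-of-distribution (OOD) loss after its in-distribution (ID) loss has saturated. The main theorem of Xue, Zhang, Huang, Sahai and Mirzasoleiman (2026) explains this by bounding, from above and below, the OOD loss of a model with a structured channel and a shortcut channel. These bounds move apart as shortcuts become cheap, which is when the ID plateau appears.

We replace them with bounds that need no additional assumption and that are attained for every regularization profile of the structured channel. For well-conditioned kernel shortcuts, the new bounds hold uniformly as the regularization vanishes. They also show that OOD gains continue after expressivity stops improving. Above an explicit signal threshold, the OOD loss after $k$ iterations is $\Theta(k^{-2})$ in the model of Xue et al. and $\Theta(k^{-1})$ in a nonlinear feature model, for every admissible shortcut class. The earlier bounds do not imply convergence to zero in either case.

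We also sharpen their cycle task. We determine exactly which $k$ force generalization, extend the high-density guarantee to any number of held-out points, and show that a permutation can be recovered with half of its domain held out, but never more.

## 1. Introduction

Reasoning models apply one learned computation repeatedly before they answer, either by generating a chain of thought (CoT) or by looping a block of layers. When only the answer is supervised, the number $k$ of these *self-iterations* affects which solution training selects. Xue et al. (2026) observed that the effect can be invisible on ID data and large on OOD data.

Their main theorem, which we call the *sandwich theorem*, concerns the sum of a transferable structured predictor and a non-transferable shortcut. It places the OOD loss between $C_1\epsilon_k$ and $C_2(\epsilon_k+\rho_k)$, where $\epsilon_k$ is the error of the best structured fit and $\rho_k$ bounds its penalty.

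Two parts of the learning curve remain unexplained. First, while the shortcut alone fits better than the structured channel, the upper bound is no better than the loss of predicting zero. Second, once $\epsilon_k=0$, the lower bound is zero and the upper bound need not vanish. This leads us to ask:

> *Under the same assumptions, exactly how small and how large can the OOD loss be at each reasoning length? Can it keep falling when further iterations no longer improve the best available fit?*

We answer the first question using one concave function, the optimal value of the problem *without* shortcuts as the weight on the loss varies. Its secant slopes bound the OOD loss on both sides (Theorem 3.3), and the bounds are attained (Theorem 3.4). The sandwich theorem follows from the two extreme secants. Intermediate secants answer the second question, with matching upper and lower rates (Theorem 3.6).

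We also revisit the other mechanism of Xue et al., in which iteration removes spurious solutions from the hypothesis class. Their *cycle theorem* recovers one held-out value of an $n$-cycle using $k\ge n-1$ iterations. We show that two iterations suffice for every odd $n$, and we determine how much of a permutation can be held out (Theorem 3.1).

## 2. Related Work

**Learning theory for reasoning.** The closest results are the sandwich theorem and the cycle theorem (Xue et al., 2026, Theorems 3.5 and 3.2), and we know of no later improvement of either. Both settings are taken from that paper. Other work studies the sample complexity of autoregressive CoT (Joshi et al., 2025), error accumulation and OOD risk along reasoning trajectories (Zhang et al., 2026; Liang et al., 2026), and the removal of shortcuts by isolating contexts (Yang et al., 2026). These papers analyze different learners.

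**Additive models and regularization paths.** Eliminating a ridge-penalized component reweights the loss seen by the remaining component (Chernozhukov et al., 2017). Bing and Wang (2026) give oracle inequalities for linear-plus-kernel models, and Amortila et al. (2024) study how covariate shift amplifies approximation error. Concave value functions are standard in Tikhonov regularization (Ito and Takeuchi, 2009). Comparing regularized minimizers under different quadratic losses is also familiar in convex optimization (Tseng and Yun, 2009). We combine these last two ideas, with no convexity of the classes or penalties. Our rates use the known flattening of weight decay with depth (Dai et al., 2021; Jacot, 2023).

**Iterative roots.** The cycle structure of powers of permutations is classical (Wilf, 1994, §4.8); see Bhat and Gopalakrishna (2021) for square roots of general maps. Like Xue et al., we first control the non-periodic points of an interpolant and then its cycle lengths. We also borrow their use of Dirichlet's theorem.

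## 3. Hidden OOD Gains from Self-Iteration Admit Sharp Bounds

**Notation.** The target is $z$, the training distribution is $\mathcal P$, and the test distribution is $\mathcal Q$. We write $\mathcal F_k$ for the class obtained with $k$ iterations and $L_{\mathcal D}$ for the population loss under $\mathcal D$.

### 3.1 Self-Iterating the Full Hypothesis Class Can Recover Half of a Permutation

**A permutation task.** Let $S$ have $n$ elements, let $\mathcal F_k=\{f^{\circ k}: f:S\to S\}$, and let $z$ be a permutation of $S$. Split $S$ into nonempty sets $S_{\rm in}$ and $S_{\rm out}$. Let $\mathcal P$ and $\mathcal Q$ be uniform on them, and use the 0–1 loss. We say that $k$ *identifies* $(z,S_{\rm out})$ if $z\in\mathcal F_k$ and $z$ is the only ID minimizer in $\mathcal F_k$. In that case the learned map has zero OOD loss.

The cycle theorem takes $z$ to be an $n$-cycle and $|S_{\rm out}|=1$. It proves identification when $k\ge n-1$, $\gcd(k,n)=1$ and $\gcd(k,n-1)>1$, and it chooses $n$ so that such $k$ have natural density at least $1-\varepsilon$.

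**Theorem 3.1.**

1. **(Exact criterion.)** Let $z$ be an $n$-cycle with $n\ge3$. If $|S_{\rm out}|=1$, then $k\ge1$ identifies $(z,S_{\rm out})$ if and only if $\gcd(k,n)=1$ and $\gcd(k,n-1)>1$. If $|S_{\rm out}|\ge3$, no $k$ does.
2. **(Many held-out points, most $k$.)** For every $m\ge1$ and $\varepsilon>0$, there are a permutation $z$ with $m$ cycles and a set $\mathcal K$ of density at least $1-\varepsilon$ such that every $k\in\mathcal K$ identifies $(z,S_{\rm out})$ whenever $S_{\rm out}$ consists of one point from each cycle.
3. **(One half is optimal.)** Let $n\ge4$ be a power of two and let $z$ be an involution without fixed points. For some $S_{\rm out}$ of size $n/2$, every odd multiple of $n/2$ identifies $(z,S_{\rm out})$. Conversely, for any $n$ and any permutation $z$, no $k$ identifies $(z,S_{\rm out})$ if $|S_{\rm out}|>n/2$.

**Proof road map.** A $k$-fold iterate whose image misses fewer than $k$ points must permute its image. This replaces the requirement $k\ge n-1$ by $k>|S_{\rm out}|$. A cycle whose length shares a prime with $k$ must occur several times, which rules out spurious interpolants in parts 1–2 and forces the missing pairs in part 3. See Appendix A.

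For example, Xue et al. illustrate their theorem with $n=2311$ and $k\ge2310$. By part 1, $k=2$ already suffices there.

### 3.2 The Regularization Profile Gives Optimal Bounds When Shortcuts Persist

Now let all functions be square-integrable with values in a real Hilbert space. Write $\|f\|_{\mathcal D}^2=\mathbb E_{\mathcal D}\|f(x)\|^2$ and $L_{\mathcal D}(f)=\|f-z\|_{\mathcal D}^2$, and put $Z=L_{\mathcal P}(0)$.

Let $\mathcal F_k=\mathcal G_k+\mathcal H_k$, where the structured class $\mathcal G_k$ and the shortcut class $\mathcal H_k$ both contain $0$. Their penalties $R_G,R_H$ are nonnegative, vanish at $0$, and may depend on $k$. Training returns $\hat f=\hat g+\hat h$, where $(\hat g,\hat h)$ attains

$$J_k:=\min_{g\in\mathcal G_k,\ h\in\mathcal H_k}\ L_{\mathcal P}(g+h)+R_G(g)+R_H(h).\tag{1}$$

**Assumption 3.2.** There are $\gamma\ge1$, $C>0$ and $a_{\mathcal P},a_{\mathcal Q}\ge0$ with the following properties.

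- **Transfer.** $\gamma^{-1}L_{\mathcal P}(g)\le L_{\mathcal Q}(g)\le\gamma L_{\mathcal P}(g)$ for all $g\in\mathcal G_k$.
- **Norm control.** $\|h\|_{\mathcal P}^2\le a_{\mathcal P}R_H(h)$ for all $h\in\mathcal H_k$, and $\|\hat h\|_{\mathcal Q}^2\le a_{\mathcal Q}R_H(\hat h)$ for every minimizer.
- **Shortcut failure.** $L_{\mathcal Q}(\hat f)\ge C\,L_{\mathcal Q}(\hat g)$ for every minimizer.

Put $\epsilon_k=\inf_g L_{\mathcal P}(g)$ and $\delta_k=\inf_h\,(L_{\mathcal P}(h)+R_H(h))$. Xue et al. further assume norm control on $\mathcal Q$ for all $h$, and that $\epsilon_k$ is attained at a penalty of at most $\rho_k$. We use the latter condition only in formulas that contain $\rho_k$. Their sandwich theorem states

$$L_{\mathcal P}(\hat f)\le\delta_k,\qquad \frac C\gamma\,\epsilon_k\le L_{\mathcal Q}(\hat f)\le C_2(\epsilon_k+\rho_k),\qquad C_2=4\gamma+4\gamma a_{\mathcal P}+2a_{\mathcal Q}.\tag{2}$$

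**The profile.** Define

$$\alpha:=\frac1{1+a_{\mathcal P}},\qquad V_k(t):=\inf_{g\in\mathcal G_k}\big(t\,L_{\mathcal P}(g)+R_G(g)\big)\quad(t\ge0).$$

We call $V_k$ the *regularization profile*. It involves neither the shortcut class nor $\mathcal Q$. It is concave and nondecreasing, with $t\epsilon_k\le V_k(t)\le tZ$ and $V_k(t)\le t\epsilon_k+\rho_k$. For $A>0$ and $B\ge0$, set

$$U_k(A,B):=\inf_{0\le t<\alpha}\Big(\frac{A^2}{\alpha-t}+B^2\Big)\big(J_k-V_k(t)\big).$$

The following is our main result.

**Theorem 3.3.** Under Assumption 3.2, $V_k(\alpha)\le J_k\le\min\{\delta_k,V_k(1)\}$, and every minimizer of (1) satisfies:

1. **ID upper bound.** $L_{\mathcal P}(\hat f)\le U_k(\alpha,\sqrt{1-\alpha})$.
2. **OOD sandwich bound.** With $B_{\mathcal Q}=\sqrt{\alpha a_{\mathcal Q}}$ and $A_{\mathcal Q}=\sqrt\gamma+\sqrt{1-\alpha}\,B_{\mathcal Q}$,
$$\frac C\gamma\,\sup_{t>\alpha}\frac{V_k(t)-J_k}{t-\alpha}\ \le\ L_{\mathcal Q}(\hat f)\ \le\ U_k(A_{\mathcal Q},B_{\mathcal Q}).$$

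Any upper bound on $J_k$ can be substituted into these three bounds, so one need not solve (1) to use them. They are also optimal for each individual profile.

**Theorem 3.4.** Fix $\gamma\ge1$, $0<C\le1$, $a_{\mathcal P}>0$ and $a_{\mathcal Q}\ge0$. Let $V$ be any concave function on $[0,\infty)$ with $0\le V(t)\le Zt$, and let $J\in[V(\alpha),V(1)]$. For each upper bound in Theorem 3.3, some problem satisfying Assumption 3.2 has $V_k=V$, $J_k=J$, and a minimizer attaining that bound. The same is true of the lower bound if $(1-\sqrt C)^2\le\gamma\alpha(1-\alpha)a_{\mathcal Q}$, and in particular whenever $C=1$.

**Proof road map.** Each $t$ gives one quadratic constraint on the ID residual and the square root of the shortcut penalty. A single change of coordinates diagonalizes all these constraints (Appendix B). We then realize the extreme feasible points by learning problems built from the Legendre transform of $V$ (Appendix C).

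**Theorem 3.3 implies every part of (2).** Taking $t=0$ in part 1 gives $L_{\mathcal P}(\hat f)\le J_k\le\delta_k$. Letting $t\to\infty$ in the lower bound gives $C\epsilon_k/\gamma$. Taking $t=0$ in the OOD upper bound gives

$$L_{\mathcal Q}(\hat f)\le\Big[\gamma+\big(\sqrt{\gamma a_{\mathcal P}}+\sqrt{a_{\mathcal Q}}\big)^2\Big]\min\{\delta_k,\epsilon_k+\rho_k\}.$$

The bracket is at most $\gamma+3\gamma a_{\mathcal P}+\frac32a_{\mathcal Q}\le\frac34C_2$. In the regimes below, Theorem 3.3 improves on (2) by an unbounded factor.

**Bounds that remain informative on the plateau.** For any $h$, norm control and Cauchy–Schwarz give $Z\le(1+a_{\mathcal P})(L_{\mathcal P}(h)+R_H(h))$. Hence $\delta_k\ge\alpha Z$, and $C_2\delta_k\ge4\gamma Z\ge4L_{\mathcal Q}(0)$. The upper bound in (2) is therefore no better than the loss of the zero predictor whenever $\epsilon_k\ge\delta_k/4$.

To treat this regime, let $E_k(t)$ be the right derivative of $V_k$. Where $V_k$ is differentiable, $E_k(t)$ is the loss of any shortcut-free minimizer of $L_{\mathcal P}+R_G/t$.

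**Corollary 3.5.** Under Assumption 3.2, suppose that for some $\beta\ge\alpha$, each $g\in\mathcal G_k$ has an $h\in\mathcal H_k$ with $L_{\mathcal P}(g+h)+R_H(h)\le\beta L_{\mathcal P}(g)$. (This always holds for $\beta=1$.) Put $\kappa=\beta/\alpha$ and $\Gamma=(\sqrt\gamma+\sqrt{\alpha a_{\mathcal Q}})^2$. Then $L_{\mathcal P}(\hat f)\le\beta Z$ and

$$\frac C{2\gamma}E_k(2\beta)\ \le\ L_{\mathcal Q}(\hat f)\ \le\ \Gamma\min\big\{2\kappa E_k(\alpha/2),\ \kappa\epsilon_k+\rho_k/\alpha\big\}.$$

For example, let $\mathcal H_k$ be the RKHS of a scalar kernel bounded by $1$, with $R_H=\lambda\|h\|_{\mathcal H}^2$, $R_G=\lambda R_G^\circ$ and $0<\lambda\le1$. Suppose each residual $z-g$ agrees $\mathcal P$-almost surely with some $h$ satisfying $\|h\|_{\mathcal H}^2\le\Lambda L_{\mathcal P}(g)$, where $\Lambda\ge1$. Such a $\Lambda$ exists for every strictly positive definite kernel when $\mathcal P$ has finite support.

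We may take $a_{\mathcal P}=a_{\mathcal Q}=1/\lambda$ and $\beta=\lambda\Lambda$, so $\alpha\ge\lambda/2$, $\kappa\le2\Lambda$ and $\Gamma\le4\gamma$. If $E_k^\circ$ is defined using $R_G^\circ$, then $E_k(t)=E_k^\circ(t/\lambda)$. Thus

$$L_{\mathcal P}(\hat f)\le\lambda\Lambda Z,\qquad \frac C{2\gamma}E_k^\circ(2\Lambda)\le L_{\mathcal Q}(\hat f)\le16\gamma\Lambda\,E_k^\circ(1/4).$$

As $\lambda\to0$ with $C$ fixed, the ID loss vanishes and neither OOD bound changes. The upper bound in (2) diverges whenever $\epsilon_k>0$.

#### 3.2.1 Examples: OOD gains continue after expressivity saturates

**A diagonal channel.** This is the example of Xue et al. Inputs lie in $\{\pm1\}^p$, and $\mathcal P$ and $\mathcal Q$ are uniform on the halves $x_1=1$ and $x_1=-1$, each of size $M=2^{p-1}$. The target is $z(x)=\theta^\top x$, where $\theta\in\mathbb R^p_{\ge0}\setminus\{0\}$ has smallest nonzero entry $\theta_{\min}$. For fixed $\tau>1$ and $\lambda>0$, the structured channel is

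$$g(x)=\sum_i w_i^kx_i,\qquad 0\le w_i\le\tau,\qquad R_G(g)=\lambda\sum_iw_i^2.$$

The *lookup shortcut* is the class of all functions, with $R_H(h)=(a_{\mathcal P}M)^{-1}\sum_xh(x)^2$. Xue et al. use it with $a_{\mathcal P}=1/(\lambda M)$.

**A nonlinear feature channel.** Let $\Phi$ be a function class closed under nonnegative scaling. Give it a cost $\Omega\ge0$ with $\Omega(c\phi)=c^2\Omega(\phi)$ and $\|\phi\|_{\mathcal P}^2\le c_0\Omega(\phi)$. The first iteration writes $\phi(x)$, and each later iteration multiplies the state by a shared weight $w>0$. Thus $\mathcal G_k=\Phi$ for every $k$, and

$$R_G(g)=\lambda\inf\{w^2+\Omega(\phi): w^{k-1}\phi=g\}.$$

We assume a polynomial approximation rate: for some $c_1,c_2,\sigma>0$,

$$c_1r^{-\sigma}\le\inf\{L_{\mathcal P}(\phi):\Omega(\phi)\le r\}\le c_2r^{-\sigma}\qquad(r\ge1).\tag{3}$$

**Theorem 3.6.** Let the shortcut classes and penalties be arbitrary, subject to Assumption 3.2 with constants independent of $k$. For any minimizers, as $k\to\infty$:

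1. **(Diagonal channel.)** If $\alpha\theta_{\min}^2>\lambda$, then $L_{\mathcal Q}(\hat f)=\Theta(k^{-2})$.
2. **(Sharp threshold.)** For the diagonal channel with the lookup shortcut, $k^2L_{\mathcal Q}(\hat f)\to(\lambda/\alpha)^2\sum_{\theta_i>0}\theta_i^{-2}$ if $\alpha\theta_{\min}^2>\lambda$. If $\alpha\theta_{\min}^2<\lambda$, then $\liminf L_{\mathcal Q}(\hat f)\ge\theta_{\min}^2$.
3. **(Feature channel.)** If $\alpha Z>\lambda$, then $L_{\mathcal Q}(\hat f)=\Theta(k^{-1})$, for every $\sigma$.

The proof is in Appendix D. In both channels $\epsilon_k=0$ for large $k$, so these gains do not come from expressivity. Iteration makes the structured penalty nearly constant among good fits, which removes the incentive to hand part of the target to a shortcut. The penalty itself does not vanish, so (2) cannot detect the effect.

As an illustration, take the lookup shortcut with the values of Xue et al.: $p=8$, $\theta=(0,2,0,\dots,0)$, $\tau=1.1$ and $\lambda=10^{-5}$. The ID loss is below $0.006$ for every $k$. Our OOD bounds reduce to the one-sided derivatives of $V_k$ at $\alpha$, and the scalar problem in Appendix D gives the last column (all values rounded).

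| $k$ | Lower bound in (2) | Upper bound in (2) | OOD loss |
|---|---|---|---|
| 1 | 0.81 | $3.8\times10^3$ | 0.81 |
| 4 | 0.29 | $1.3\times10^3$ | 0.29 |
| 8 | 0 | 0.056 | $3.4\times10^{-7}$ |
| 64 | 0 | 0.048 | $3.9\times10^{-9}$ |

## 4. Conclusion and Discussion

When shortcuts persist, the OOD loss is controlled by the slopes of the structured channel's regularization profile. Longer reasoning can lower these slopes by improving approximation or by flattening the penalty. When iteration instead removes spurious solutions, it can force the correct answer on up to half of a permutation's domain.

Like the theorems they strengthen, our results concern global minimizers of population objectives, and they do not address training dynamics. Theorem 3.4 gives optimality in terms of the profile, the optimal value and the assumed constants, within its stated range of $C$. A particular shortcut class may admit tighter bounds.

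## A. Proof of Theorem 3.1

An *interpolant* is a map that agrees with $z$ on $S_{\rm in}$. We use two elementary facts. The class $\mathcal F_k$ is closed under conjugation by permutations. It also contains every permutation whose order is coprime to $k$, since a suitable power of that permutation is a $k$-th root of it.

### A.1 Structure of iterates

**Lemma A.1.** If $g=f^{\circ k}$ and $|S\setminus g(S)|<k$, then $g$ permutes $g(S)$.

*Proof.* The $k$ inclusions $S\supseteq f(S)\supseteq\dots\supseteq f^{\circ k}(S)$ lose fewer than $k$ points in total, so one of them is an equality. From there on, $f$ maps the image onto itself. ∎

**Lemma A.2 (classical).** Let $g=f^{\circ k}$, let $p$ be a prime dividing $L$, and suppose $p^e\mid k$. Then $p^e$ divides the number of $L$-cycles of $g$.

*Proof.* The maps $f$ and $g$ have the same periodic points. An $N$-cycle of $f$ splits into $d=\gcd(N,k)$ cycles of $g$ of length $N/d$. If $N/d=L$, then $p\nmid k/d$, because $N/d$ and $k/d$ are coprime. Hence $p^e\mid d$. ∎

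**Lemma A.3.** Let $z$ have cycles $O_1,\dots,O_m$ of lengths $\ell_i\ge3$, and hold out one point $q_i\in O_i$ for each $i$. Define

$$T=\{(I,j):\ \emptyset\ne I\subseteq\{1,\dots,m\},\ \ 0\le j\le|I|,\ \ (|I|,j)\ne(1,0)\}.$$

If $k>m$, then every interpolant $g\in\mathcal F_k\setminus\{z\}$ has at most $m$ cycles, and one of them has length $\sum_{i\in I}\ell_i-j$ for some $(I,j)\in T$.

*Proof.* Put $b_i=z(q_i)$. The image of $g$ contains every point except possibly the $b_i$. By Lemma A.1, all points of this image are periodic. The set $O_i\setminus\{b_i\}$ is a path of $g$, so it lies in a single cycle of $g$. If $b_i$ is periodic, it lies in the same cycle, since $g(b_i)=z(b_i)$.

Each cycle of $g$ is therefore a union $\bigcup_{i\in I}O_i$ with some number $j$ of its points $b_i$ removed, and the sets $I$ partition $\{1,\dots,m\}$. If every cycle has $|I|=1$ and $j=0$, then $g$ permutes each $O_i$. This forces $g(q_i)=b_i$ for all $i$, so $g=z$. ∎

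### A.2 The exact criterion

Let $S_{\rm out}=\{q\}$. If both gcd conditions hold, then $z\in\mathcal F_k$ and $k\ge2$. By Lemma A.3, any other interpolant in $\mathcal F_k$ has exactly one cycle, of length $n-1$. This contradicts Lemma A.2.

If $\gcd(k,n)>1$, Lemma A.2 gives $z\notin\mathcal F_k$. If $\gcd(k,n-1)=1$, we use the "skip-one" interpolant of Xue et al., defined by $\tilde z(q)=z(z(q))$. With $b=z(q)$, its restriction to $S\setminus\{b\}$ is an $(n-1)$-cycle and so has a $k$-th root $f$. Extend $f$ by $f(b)=f(q)$. Then $f^{\circ k}(b)=\tilde z(q)=z(b)$, so $\tilde z\in\mathcal F_k\setminus\{z\}$.

If $|S_{\rm out}|=m\ge3$, deleting the edges that leave $S_{\rm out}$ cuts $z$ into $m$ paths. These can be joined in $(m-1)!\ge2$ cyclic orders. Each order gives a different interpolant conjugate to $z$, so identification fails.

### A.3 Many held-out points

We use two classical theorems: $\prod_p(1-1/p)=0$ (Euler), and every residue class coprime to its modulus contains infinitely many primes (Dirichlet).

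**Step 1: reserve primes for each spurious length.** Choose pairwise disjoint nonempty finite sets $\Pi_{I,j}$, $(I,j)\in T$, of primes larger than $\max\{m,2\}$, with
$$\prod_{p\in\Pi_{I,j}}(1-1/p)<\frac{\varepsilon}{2|T|}.$$

**Step 2: choose the cycle lengths.** For each $p\in\Pi_{I,j}$, choose nonzero residues $r_1,\dots,r_m$ modulo $p$ with $\sum_{i\in I}r_i\equiv j$. If $|I|=1$, then $j=1$ and we take all residues to be $1$. Otherwise, set all residues to $1$ except for two indices in $I$. These two must solve an equation $r+r'\equiv c$, and any $r\notin\{0,c\}$ works.

By the Chinese remainder theorem and Dirichlet's theorem, there are primes $\ell_i>\max\{2,2m/\varepsilon\}$ with all the prescribed residues. Every $p\in\Pi_{I,j}$ then divides $\sum_{i\in I}\ell_i-j$. Let $z$ have cycle lengths $\ell_1,\dots,\ell_m$.

**Step 3: conclude.** Let $\mathcal K$ consist of the $k$ that are divisible by no $\ell_i$ and by at least one prime from each $\Pi_{I,j}$. This set is periodic, and a union bound shows that its density is at least $1-\varepsilon$.

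For $k\in\mathcal K$, we have $z\in\mathcal F_k$ and $k>m$. By Lemma A.3, any other interpolant in $\mathcal F_k$ has at most $m$ cycles, one of whose lengths shares a prime $p>m$ with $k$. Lemma A.2 then gives at least $p$ cycles, a contradiction.

### A.4 One half is optimal

**Achievability.** Put $N=n/2$ and let $k$ be an odd multiple of $N$. The $k$-th power of an $n$-cycle consists of $N$ two-cycles, so $z\in\mathcal F_k$. Let $S_{\rm in}$ contain both points of one pair of $z$, neither point of a second pair, and one point of each remaining pair. Then $|S_{\rm in}|=N$.

Any interpolant $g\in\mathcal F_k$ has a two-cycle. Since $N$ is a power of two dividing $k$, Lemma A.2 shows that it has $N$ of them. Thus $g$ is an involution without fixed points. It contains the $N-1$ pairs that meet $S_{\rm in}$, so it also contains the last pair, and $g=z$.

**Impossibility.** Suppose $k$ identifies $(z,S_{\rm out})$ and $P:=S_{\rm in}$ satisfies $2|P|\le n-1$. Write $z=f^{\circ k}$. Then $f$ is a permutation that commutes with $z$.

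*No fixed point of $z$ is held out.* The map $f$ preserves the fixed set of $z$, so we may take $f$ to be the identity there. If a fixed point $v$ were held out, redirecting $f(v)$ to any other point would change $f^{\circ k}$ at $v$ and nowhere else. This would contradict uniqueness.

*At most two points are absent from the data.* Let $W=S\setminus(P\cup z(P))$. For distinct $v,v'\in W$, conjugating $z$ by the transposition $(v\,v')$ gives an interpolant in $\mathcal F_k$. By uniqueness, $z$ commutes with this transposition and hence preserves $\{v,v'\}$. Neither point is fixed, so $z(v)=v'$. Thus $|W|\le2$, and $W$ is a cycle of $z$ if $|W|=2$.

*A second interpolant exists.* Counting gives
$$|P\cap z(P)|=2|P|-n+|W|\le|W|-1.$$
Hence $W\ne\emptyset$, and there are two cases.

- If $P\cap z(P)=\emptyset$, set $O=\emptyset$.
- Otherwise $|W|=2$ and $P\cap z(P)=\{y\}$. Let $O$ be the cycle of $z$ through $y$. Every cycle $O'\ne W$ lies in $P\cup z(P)$, so $|O'|=2|O'\cap P|-\mathbf 1\{y\in O'\}$. Thus $O$ is the only odd cycle of $z$, and $f(O)=O$.

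Define $f'$ to be $f$ on $O$, $z$ on $P\setminus O$, and the identity elsewhere. Since $z(P\setminus O)$ is disjoint from $P\cup O$, the map $f'$ is idempotent on $S\setminus O$. So $(f')^{\circ k}$ is an interpolant that fixes $W$ pointwise. It differs from $z$, which has no held-out fixed point. This is a contradiction. ∎

## B. Proofs of Theorem 3.3 and Corollary 3.5

Restricting (1) to $g=0$ or to $h=0$ gives $J_k\le\min\{\delta_k,V_k(1)\}$.

**Step 1: change coordinates.** For a minimizer, put

$$\xi=\|z-\hat f\|_{\mathcal P},\qquad \eta=\sqrt{R_H(\hat h)},\qquad u=L_{\mathcal P}(\hat g),$$
$$s=\xi+\sqrt{a_{\mathcal P}}\,\eta,\qquad \omega=\sqrt\alpha\,(\eta-\sqrt{a_{\mathcal P}}\,\xi).$$

Since $\alpha a_{\mathcal P}=1-\alpha$, direct substitution gives

$$\xi=\alpha s-\sqrt{1-\alpha}\,\omega,\qquad \eta=\sqrt{\alpha(1-\alpha)}\,s+\sqrt\alpha\,\omega,\qquad \xi^2+\eta^2=\alpha s^2+\omega^2.\tag{4}$$

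The triangle inequality and norm control give $u\le s^2$.

**Step 2: compare with the profile.** We have $J_k=\alpha s^2+\omega^2+R_G(\hat g)$ and $V_k(t)\le tu+R_G(\hat g)$. Subtracting,

$$\alpha s^2+\omega^2-tu\le J_k-V_k(t)\qquad(t\ge0).\tag{5}$$

At $t=\alpha$ the left side is nonnegative, so $J_k\ge V_k(\alpha)$.

**Step 3: lower bound.** For $t>\alpha$, (5) and $s^2\ge u$ give $(t-\alpha)u\ge V_k(t)-J_k$. Shortcut failure and transfer give $L_{\mathcal Q}(\hat f)\ge Cu/\gamma$. Taking the supremum over $t$ proves the lower bound.

**Step 4: upper bounds.** For $0\le t<\alpha$, (5) and $u\le s^2$ give $(\alpha-t)s^2+\omega^2\le J_k-V_k(t)$. Applying Cauchy–Schwarz and taking the infimum over $t$, we obtain

$$(As+B|\omega|)^2\le U_k(A,B).$$

By (4), $\xi\le\alpha s+\sqrt{1-\alpha}\,|\omega|$, which proves the ID bound. By the triangle inequality, transfer, norm control and (4),

$$\sqrt{L_{\mathcal Q}(\hat f)}\le\sqrt\gamma\,s+\sqrt{a_{\mathcal Q}}\,\eta=A_{\mathcal Q}s+B_{\mathcal Q}\omega,$$

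which proves the OOD upper bound. ∎

**Proof of Corollary 3.5.** The hypothesis gives $J_k\le V_k(\beta)\le\beta Z$, and hence the ID bound. Also
$$A_{\mathcal Q}^2+\alpha B_{\mathcal Q}^2=\gamma+2\sqrt{\gamma(1-\alpha)}\,B_{\mathcal Q}+B_{\mathcal Q}^2\le\Gamma.$$
Concavity and the definition of $\rho_k$ give

$$V_k(2\beta)-J_k\ge\beta E_k(2\beta),\qquad J_k-V_k(\alpha/2)\le\beta E_k(\alpha/2),\qquad J_k\le\beta\epsilon_k+\rho_k.$$

Apply Theorem 3.3 at $t=2\beta$, $t=\alpha/2$ and $t=0$, respectively. ∎

## C. Proof of Theorem 3.4

The function $V$ is continuous and nondecreasing. Define

$$\psi(u)=\sup_{t\ge0}\big(V(t)-tu\big)\in[0,\infty].$$

Then $\psi(Z)=0$. At any $t>0$, a supergradient $u$ of $V$ lies in $[0,Z]$ and satisfies $\psi(u)=V(t)-tu$. Hence

$$V(t)=\min_{0\le u\le Z}\big(tu+\psi(u)\big)\qquad(t\ge0).\tag{6}$$

Call $(s,\omega)\in[0,\infty)\times\mathbb R$ *feasible* if $\alpha s^2+\omega^2+\psi(s^2)=J$.

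**Step 1: realize any feasible pair.** Given a feasible pair, define real numbers $\xi,\eta$ by (4), so that $s=\xi+\sqrt{a_{\mathcal P}}\,\eta$. Let $\mathcal P$ and $\mathcal Q$ be point masses at distinct inputs $x_{\mathcal P}$ and $x_{\mathcal Q}$. Take outputs in $\mathbb R^2$ and the constant target $z=\sqrt Z\,e_1$.

The class $\mathcal G_k$ contains the constant function $g_u=z-\sqrt u\,e_1$, with penalty $\psi(u)$, for each $u\in[0,Z]$ with $\psi(u)<\infty$. In particular it contains $g_Z=0$ at zero penalty. It contains one further function $\hat g$, and $\mathcal H_k=\{0,\hat h\}$, where

$$\hat g(x_{\mathcal P})=z-se_2,\qquad \hat g(x_{\mathcal Q})=z-s'e_2,\qquad R_G(\hat g)=\psi(s^2),$$
$$\hat h(x_{\mathcal P})=\sqrt{a_{\mathcal P}}\,\eta\,e_2,\qquad \hat h(x_{\mathcal Q})=\eta'e_2,\qquad R_H(\hat h)=\eta^2.$$

We will choose $s',\eta'$ so that

$$s/\sqrt\gamma\le s'\le\sqrt\gamma\,s,\qquad (\eta')^2\le a_{\mathcal Q}\eta^2,\qquad (s'-\eta')^2\ge C(s')^2.\tag{7}$$

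These conditions make the penalties consistent when $s=0$ or $\eta=0$. Together with $e_1\perp e_2$ and $C\le1$, they imply every inequality of Assumption 3.2 for all pairs $(g,h)$.

By (6), and since $ts^2+\psi(s^2)\ge V(t)$, the profile is $V$. The pair $(\hat g,\hat h)$ has objective $\xi^2+\eta^2+\psi(s^2)=J$. The pairs $(g_u,0)$ and $(g_u,\hat h)$ have objective at least $u+\psi(u)\ge V(1)\ge J$. Likewise, $(\hat g,0)$ has objective $s^2+\psi(s^2)\ge J$. Thus $J_k=J$, and $(\hat g,\hat h)$ is a minimizer with

$$L_{\mathcal P}(\hat f)=\xi^2,\qquad L_{\mathcal Q}(\hat f)=(s'-\eta')^2.$$

If $t\epsilon\le V(t)\le t\epsilon+\rho$ for all $t$, then $g_\epsilon$ is a best structured fit, with penalty at most $\rho$. In that case the construction also meets the full assumptions of Xue et al.

**Step 2: find an extreme feasible pair.** Fix $A>0$ and $B\ge0$. We find a feasible pair with $\omega\ge0$ and $(As+B\omega)^2\ge U_k(A,B)$. Write $K(t)=A^2/(\alpha-t)+B^2$ and $\Delta(t)=J-V(t)$.

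If $J=V(\alpha)$, take $s^2=V'(\alpha-)$ and $\omega=0$. This pair is feasible, and $A^2s^2=\lim_{t\uparrow\alpha}K(t)\Delta(t)\ge U_k(A,B)$.

If $J>V(\alpha)$, then $K\Delta\to\infty$ as $t\uparrow\alpha$, so $K\Delta$ has a minimizer $t_*\in[0,\alpha)$. With $K$ and $\Delta$ evaluated at $t_*$, put

$$s=\frac A{\alpha-t_*}\sqrt{\frac\Delta K},\qquad \omega=B\sqrt{\frac\Delta K}.$$

Then $(As+B\omega)^2=K\Delta=U_k(A,B)$, $(\alpha-t_*)s^2+\omega^2=\Delta$, and $s^2=K'\Delta/K$.

The one-sided optimality conditions at $t_*$ read $V'(t_*+)\le s^2$ and, if $t_*>0$, $s^2\le V'(t_*-)$. By concavity, $\psi(s^2)=V(t_*)-t_*s^2$. Hence $\alpha s^2+\omega^2+\psi(s^2)=\Delta+V(t_*)=J$, so the pair is feasible.

**Step 3: attain the upper bounds.** For the ID bound, apply Step 2 with $(A,B)=(\alpha,\sqrt{1-\alpha})$. Realize the feasible pair $(s,-\omega)$ with $s'=s$ and $\eta'=0$. Then $\xi=As+B\omega$.

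For the OOD bound, apply Step 2 with $(A_{\mathcal Q},B_{\mathcal Q})$. Here $\eta\ge0$, and we take $s'=\sqrt\gamma\,s$ and $\eta'=-\sqrt{a_{\mathcal Q}}\,\eta$. Then $s'-\eta'=A_{\mathcal Q}s+B_{\mathcal Q}\omega$.

Both choices satisfy (7). In each case the loss is at least the bound, so Theorem 3.3 gives equality.

**Step 4: attain the lower bound.** Let $\ell=\sup_{t>\alpha}(V(t)-J)/(t-\alpha)$. Letting $t\to\infty$ shows $\ell\ge0$, and $J\ge V(\alpha)$ shows $\ell\le V'(\alpha+)$.

We have $V(t)+(\alpha-t)\ell\le J$ for all $t\ge0$. For $t>\alpha$ this follows from the definition of $\ell$, and for $t\le\alpha$ concavity bounds the left side by $V(\alpha)$. Thus $\alpha\ell+\psi(\ell)\le J$, and $s=\sqrt\ell$ belongs to a feasible pair with $\omega\ge0$.

Take $s'=s/\sqrt\gamma$ and $\eta'=(1-\sqrt C)s'$. Since $\eta^2\ge\alpha(1-\alpha)s^2$, the hypothesis on $C$ gives (7). The OOD loss is $C\ell/\gamma$. ∎

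## D. Proof of Theorem 3.6

Since $J_k\le V_k(1)$, Theorem 3.3 shows that for fixed $0<t_0<\alpha$ and $t_1>1$ there are $b,b'>0$, independent of $k$, with

$$b\,\big(V_k(t_1)-V_k(1)\big)\le L_{\mathcal Q}(\hat f)\le b'\,\big(V_k(1)-V_k(t_0)\big).\tag{8}$$

**(1) Diagonal channel.** Write $v_i=w_i^k$. The input coordinates are orthonormal under both distributions, so $L_{\mathcal P}(g)=L_{\mathcal Q}(g)=\sum_i(\theta_i-v_i)^2$. A minimizer $g_{k,t}$ in the definition of $V_k(t)$ therefore minimizes

$$F_i(v)=t(\theta_i-v)^2+\lambda v^{2/k},\qquad 0\le v\le\tau^k,$$

in each coordinate. If $\theta_i=0$, then $v_i=0$.

Suppose $t\theta_i^2>\lambda$, and take $k$ large enough that $\tau^k>\theta_i$. Since $F_i'>0$ on $[\theta_i,\tau^k]$, we have $v_i<\theta_i$. Also $t(\theta_i-v_i)^2\le F_i(\theta_i)\to\lambda$, so $\liminf v_i\ge\theta_i-\sqrt{\lambda/t}>0$. The minimizer is thus interior for large $k$, and

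$$\theta_i-v_i=\frac\lambda{tk}\,v_i^{2/k-1}.$$

It follows that $v_i\to\theta_i$. For every fixed $t>\lambda/\theta_{\min}^2$ we obtain

$$k^2L_{\mathcal P}(g_{k,t})\to(\lambda/t)^2\sum_{\theta_i>0}\theta_i^{-2}.\tag{9}$$

Choose $t_0\in(\lambda/\theta_{\min}^2,\alpha)$ and $t_1=2$. Using $g_{k,t_0}$ and $g_{k,2}$ as candidates in $V_k(1)$ gives

$$V_k(1)-V_k(t_0)\le L_{\mathcal P}(g_{k,t_0}),\qquad V_k(2)-V_k(1)\ge L_{\mathcal P}(g_{k,2}).$$

Now (8) and (9) give the rate.

**(2) Lookup shortcut.** For fixed $g$, pointwise minimization gives $h=(1-\alpha)(z-g)$ on the support of $\mathcal P$ and $h=0$ elsewhere. The resulting objective is $\alpha L_{\mathcal P}(g)+R_G(g)$. Hence Assumption 3.2 holds with $\gamma=C=1$ and $a_{\mathcal Q}=0$. Moreover, $J_k=V_k(\alpha)$ and $L_{\mathcal Q}(\hat f)=L_{\mathcal P}(g_{k,\alpha})$ for some minimizer $g_{k,\alpha}$. Above the threshold, (9) gives the limit.

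If $0<\alpha\theta_i^2<\lambda$, then $v_i\to0$. Otherwise $v_i$ stays bounded away from zero along a subsequence, on which $\liminf F_i(v_i)\ge\lambda>F_i(0)$, contradicting minimality. Taking $\theta_i=\theta_{\min}$ gives $\liminf L_{\mathcal Q}(\hat f)\ge\theta_{\min}^2$.

**(3) Feature channel.** For $k\ge2$, minimizing $w^2+\Omega(g)w^{-2(k-1)}$ over $w>0$ gives

$$R_G(g)=\lambda d_k\,\Omega(g)^{1/k},\qquad d_k=\frac k{k-1}(k-1)^{1/k}.$$

Here $1\le d_k=1+O(k^{-1}\log k)$. Put $D_k=\lambda d_k+\lambda\log k/(\sigma k)$ and $c_3=\frac\lambda\sigma\big(1+\log(c_1\sigma/\lambda)\big)$. We claim that for each fixed $t>\lambda/Z$,

$$\frac\lambda\sigma\log t+c_3-o(1)\ \le\ k\big(V_k(t)-D_k\big)\ \le\ \frac\lambda\sigma\log t+c_2+o(1).\tag{10}$$

For the upper estimate, use (3) with $r=(tk)^{1/\sigma}$:

$$V_k(t)\le\frac{c_2}k+\lambda d_k\exp\Big(\frac{\log(tk)}{\sigma k}\Big)=D_k+\frac{(\lambda/\sigma)\log t+c_2}k+O\Big(\frac{\log^2k}{k^2}\Big).$$

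For the lower estimate, choose $r_0\in(0,1)$ with $c_0r_0<Z$ and $t(\sqrt Z-\sqrt{c_0r_0})^2>\lambda$. Let $r=\Omega(g)$, and consider the objective $tL_{\mathcal P}(g)+R_G(g)$ in three ranges.

- If $r\le r_0$, it is at least $t(\sqrt Z-\sqrt{c_0r_0})^2$, a constant larger than $\lambda$.
- If $r_0\le r\le1$, it is at least $tc_1+\lambda r_0^{1/k}$, which tends to $tc_1+\lambda$.
- If $r\ge1$, then by $d_k\ge1$ and $r^{1/k}\ge1+k^{-1}\log r$, it is at least
$$\lambda d_k+tc_1r^{-\sigma}+\frac\lambda k\log r\ \ge\ D_k+\frac{(\lambda/\sigma)\log t+c_3}k.$$
The last step minimizes over all $r>0$, and the minimum occurs at $r^\sigma=tc_1\sigma k/\lambda$.

Since $D_k\to\lambda$, the third lower bound is the smallest for large $k$. This proves (10).

Finally, choose $t_0\in(\lambda/Z,\alpha)$, and choose $t_1>1$ with $(\lambda/\sigma)\log t_1+c_3>c_2$. By (10), $V_k(1)-V_k(t_0)=O(1/k)$ and $\liminf k\,(V_k(t_1)-V_k(1))>0$. Substituting into (8) gives $L_{\mathcal Q}(\hat f)=\Theta(1/k)$. ∎
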